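# Fixed-Length Strong Coordination Can Converge at a Fourth-Root Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the $L^1$ distance can vanish when signals and actions are strongly coordinated over a noisy channel. We exhibit a finite-alphabet source, channel and target that meet the information constraint of the known inner bound with equality. For this example, at every rate of common randomness above $5/2$ bits, the smallest distance at blocklength $n$ is
$$\Big(\frac{2^{1/4}}{\Gamma(1/4)}+o(1)\Big)\frac{\sqrt{\ln n}}{n^{1/4}}.$$
The lower bound holds for all codes, even with unlimited common and local randomness. Hence the speed $1/\sqrt n$ in the fixed-length inner bound of Cervia, Oechtering and Skoglund cannot be extended to all achievable targets. In the same example, an additional noiseless link restores the speed $1/\sqrt n$, and the smallest rate of such a link has order $(\ln n/n)^{3/4}$.

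## I. Introduction

Strong coordination asks the nodes of a network to produce sequences whose joint law is close in $L^1$ distance to an i.i.d. target [1]. When the nodes communicate over a noisy channel, its input and output can be made part of the target. For the two-node network, [2] gives an inner bound governed by an information constraint $I(W;U)<I(W;Y)$.

Cervia, Oechtering and Skoglund [3] brought this problem to finite blocklength. Their scheme is designed for a distance of order $1/\sqrt n$, and pays for it with dispersion terms of order $\sqrt{\ln n/n}$. Later finite-length work treats noiseless links [4] and empirical coordination [5], [6]. The closest results on the boundary of a region concern channel interconversion, where the signals are not part of the target. There, Oufkir and Berta [7] show that the error can vanish exactly at the capacity ratio. They find the second-order term under non-signalling assistance, and under shared randomness for some erasure channels. Their expansions are for a fixed error and do not give the speed at which it vanishes.

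We ask whether a better scheme could give the speed $1/\sqrt n$ for every achievable target. We show that none can, by determining the optimal distance of an explicit target, including its leading constant. This target needs a blocklength of order $\varepsilon^{-4}\ln^2(1/\varepsilon)$, rather than $\varepsilon^{-2}$, to reach distance $\varepsilon$. We are not aware of an earlier achievable finite-alphabet target for which the speed $1/\sqrt n$ was shown to be impossible.

The source in the example has two equally likely kinds of letters. Two letters of opposite kinds can be coordinated exactly, without coding. About $\sqrt n$ letters remain unpaired and may require a channel code, whose margin is about $n^{1/4}$ bits. The encoder can free these bits only by shifting a statistic whose standard deviation is about $\sqrt n$. This costs about $n^{-1/4}$ in distance.

Most of the work is to prove that no code does better. We compare two channel realizations that together reveal the encoder's state, as in carbon copying onto dirty paper [8], and we use the telescoping identity of the Gel'fand–Pinsker converse [9]. We then need an anti-concentration bound of the kind in Talagrand's convolution conjecture. Such bounds were proved in Gaussian space [10], [11], on the hypercube [12]–[14], and for finite-state Markov semigroups [15]. Like Shaposhnikov [14], we use a stopped martingale score built from successive conditional means. These theorems do not apply directly, because our channel is noiseless on some inputs. We show that accurate coordination forces the encoder to supply the missing noise.

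Section II gives the notation, the model and the example. Section III states and proves the fixed-length results.

## II. System model and background

### A. Preliminaries

Entropies and $\log$ are in base 2, and $Q$ is the standard Gaussian tail function. Data bits take values in $\{\pm1\}$. We write $x_+=\max(x,0)$, and $\bar s=1-s$ for $s\in\{0,1\}$. For a vector $J$, we let $J^{i}=(J_1,\dots,J_i)$, and $J_{\sim i}$ is $J$ without its $i$th entry. The notation $\tilde O(\cdot)$ hides a power of $\ln n$. The letter $c$ denotes an absolute constant that may change from line to line.

**Lemma 1 (Binomial laws).** Let $\mathrm{Bin}_j$ be the law of the number of heads in $j\ge1$ fair tosses, and let $k\ge0$.

1. $\|\mathrm{Bin}_{j+k}-\mathrm{Bin}_j\|_1\le k\sqrt{2/(\pi j)}$.
2. The $L^1$ distance between $\mathrm{Bin}_{2j+2k}$ and $\mathrm{Bin}_{2j}$ shifted by $k$ is at most $k/j$.

*Proof.* Let $\nabla$ be the first difference operator. By unimodality, $\|\nabla\mathrm{Bin}_j\|_1=2\max\mathrm{Bin}_j\le2\sqrt{2/(\pi j)}$. Adding one toss changes a law $P$ by $-\frac12\nabla P$, which gives the first claim. Replacing a unit shift of $P$ by two tosses changes the result by $\frac14\nabla^2P$. Since $\nabla^2\mathrm{Bin}_{2j}=\nabla\mathrm{Bin}_j*\nabla\mathrm{Bin}_j$, making $k$ such replacements gives the second. ∎

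We also use three known facts.

**Lemma 2.**

1. A bit with mean $x$ has entropy at least $1-x^2$.
2. (Pinsker) The divergence between bits with means $x$ and $x'$ is at least $(x-x')^2/2$.
3. ([16, Prop. 2.1.1]) If $T$ is uniform on $\{0,1\}^N$ and $\mathbb P\{T\in\mathcal A\}\ge1/2$, then its Hamming distance from $\mathcal A$ satisfies $\mathbb P\{d_H(T,\mathcal A)\ge r\}\le2e^{-r^2/N}$.

### B. Point-to-point setting

The model is that of [3]. The source $U^n$ is i.i.d. The nodes share a variable $C$ that is uniform on $\lfloor2^{nR_0}\rfloor$ values and independent of $U^n$. The encoder maps $(U^n,C)$ to the input $X^n$ of a memoryless channel, and the decoder maps $(Y^n,C)$ to $V^n$. We allow both maps to be randomized. We write $R_0=\infty$ when $C$ is unrestricted.

The example uses the *switch channel*. Its input is a pair of bits $(A_0,A_1)$, and its output is $(T,A_T)$, where $T$ is uniform on $\{0,1\}$ and independent of the input.

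**Definition 1 (Source, channel and target).** Let a *label* $S$ be uniform on $\{\mathsf a,\mathsf b\}$. The law $\bar P_{UXYV}$ is as follows.

| | $S=\mathsf a$ | $S=\mathsf b$ |
|---|---|---|
| $U$ | $(\mathsf a,M,D_1,D_2)$ | $(\mathsf b,E_1,E_2)$ |
| $X$ | $(\mathsf a,A_1,A_2)$ | $(\mathsf b,B)$ |
| $Y$ | $(\mathsf a,J_1,J_2)$ | $(\mathsf b,B)$ |
| $V$ | $(\mathsf a,M)$ | $(\mathsf b,\hat E_1,\hat E_2)$ |

Here $M,D_i,E_i,B$ are independent uniform bits, and the following choices are made independently.

- The pair $A_i=(A_{i0},A_{i1})$ is uniform subject to $A_{i0}A_{i1}=D_i$.
- $J_i=(T_i,A_{i,T_i})$ is the output of a switch channel with input $A_i$.
- $\hat E_i$ equals $E_i$ or an erasure symbol, each with probability $1/2$.

The source is $\bar P_U$ and the channel is $\bar P_{Y|X}$.

We call $M$ a *message bit* and $E_i$ an *erasable bit*. The alphabets of $U,X,Y,V$ have sizes $12,18,18,11$.

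### C. Asymptotic case

The inner bound of [2], in the closed form recalled in [3], consists of the pairs $(\bar P_{UXYV},R_0)$ for which some $W$ satisfies
$$
\begin{gathered}
\bar P_{UWXYV}=\bar P_U\bar P_{W|U}\bar P_{X|UW}\bar P_{Y|X}\bar P_{V|WY},\\
I(W;U)\le I(W;Y),\qquad R_0\ge I(W;UXV|Y).
\end{gathered}\tag{1}
$$
For Definition 1, take $W=(\mathsf a,M,A_{10},A_{20})$ or $W=(\mathsf b,B,\hat E_1,\hat E_2)$, according to the label. The factorization holds, and
$$I(W;U)=I(W;Y)=2,\qquad I(W;UXV|Y)=H(W|Y)=\tfrac52 .$$
Thus the target belongs to (1) for $R_0\ge5/2$. The information density of $(W,Y)$ has variance $1/4$.

## III. Non-asymptotic case

To measure the slack needed in the information constraint, we allow an additional noiseless link from encoder to decoder. Its content is not part of the target.

**Definition 2 (Optimal distance).** For the setting of Definition 1, let $\varepsilon^*(n,R_0,\ell)$ be the infimum of
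$$\|P_{U^nX^nY^nV^n}-\bar P_{UXYV}^{\otimes n}\|_1$$
over codes of length $n$ with common randomness rate $R_0$ and a link carrying $\ell$ bits per block. The model of [3] is $\ell=0$.

**Theorem 1 (Speed of convergence).** For the target of Definition 1 and every fixed $R_0\in(5/2,\infty]$,
$$\varepsilon^*(n,R_0,0)=\Big(\frac{2^{1/4}}{\Gamma(1/4)}+o(1)\Big)\frac{\sqrt{\ln n}}{n^{1/4}} .$$
The constant is approximately $0.328$. The upper bound is attained without local randomness.

**Theorem 2 (Slack needed for the speed $1/\sqrt n$).** Let $\ell_n=n^{1/4}(\ln n)^{3/4}$. For the same target and every fixed $R_0\in(5/2,\infty]$:

1. if $\ell\ge\ell_n$, then $\varepsilon^*(n,R_0,\ell)=O(n^{-1/2})$;
2. if $\ell\le\ell_n/3$, then $\varepsilon^*(n,R_0,\ell)\ge n^{-3/8-o(1)}$.

*Outline of the proofs.* The steps correspond to the subsections below.

- A. We condition on the labels and state two conditional bounds.
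- B. We construct a code that is uncoded except on a short block.
- C. We bound what can be decoded under two complementary switch patterns.
- D. We show that, in a good code, almost every switch input has one predictable bit and one unpredictable bit.
- E. We deduce that a reliable message needs a margin.
- F. We turn the margin into a statistical test and average over the labels.

**Remark 1 (Comparison with the fixed-length inner bound).** In the arXiv statement of [3, Thm. 1], the correction terms are added to the right-hand side of $I(W;U)\le I(W;Y)$. Read literally, that statement would give distance $O(1/\sqrt n)$ for our target when $R_0>5/2$, which Theorem 1 excludes. The two sum-rate conditions in the proof of [3] instead require these terms to be subtracted. In that form they ask for a slack of order $\sqrt{\ln n/n}$ per letter. Theorem 2 shows that for our target the slack can be reduced to order $(\ln n/n)^{3/4}$, and no further.

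### A. Conditioning on the labels

The source labels $S^n$ have the same law under the code and the target. The overall distance is therefore $\mathbb E[\delta(S^n)]$, where $\delta=\delta(s^n)$ is the $L^1$ distance between the two conditional laws.

Fix a label sequence with $n_{\mathsf a}$ letters $\mathsf a$ and $n_{\mathsf b}$ letters $\mathsf b$. Put
$$\mu=n_{\mathsf a}-n_{\mathsf b},\qquad N=n+\mu,\qquad K=n-\mu,\qquad m=\mu-\ell .$$
The source now consists of independent uniform vectors $M\in\{\pm1\}^{n_{\mathsf a}}$, $D\in\{\pm1\}^N$ and $E\in\{\pm1\}^K$. An input with the correct labels provides $N$ switch uses and, counting the link, $n_{\mathsf b}+\ell$ noiseless bits. So $m$ is the excess of message bits over noiseless bits, and
$$K+2\ell=N-2m.\tag{2}$$
Let $Z$ be the number of erasable bits that the decoder reveals, that is, does not erase. Under the target, $Z\sim\mathrm{Bin}_K$.

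**Proposition 1 (Achievability).** Fix $R_0>5/2$. Choose integers $b=b(\mu)\in[0,\sqrt n]$ with $b+\ell\ge\log n$. For large $n$ there is a code without local randomness such that, whenever $|\mu|\le\sqrt{n\ln n}$,
$$
\delta\le
\begin{cases}
O\big((|\mu|+1)/n\big), & \mu\le0,\\[1mm]
2b\sqrt{\dfrac{2}{\pi(K-2b)}}+2\exp\Big(-\dfrac{(b+\ell-\log n)^2}{\mu+b}\Big)+O\Big(\dfrac1n\Big), & \mu>0 .
\end{cases}
$$

**Proposition 2 (Converse).** Uniformly over all codes, all $\ell\ge0$ and all label sequences with $\sqrt n/\ln n\le m\le\sqrt n\ln n$,
$$\delta\ge\sqrt{\frac2{\pi n}}\Big((1-o(1))\sqrt{m\ln n}-2\ell\Big).$$

### B. Fixed-length coordination scheme

We prove Proposition 1. The encoder copies the labels, so both nodes know them. Every bit sent over the channel is first multiplied by its own shared uniform bit, called a pad.

To send a padded bit in *mode* $w\in\{0,1\}$ over switch use $i$, the encoder places it in $A_{iw}$ and sets $A_{i\bar w}=D_iA_{iw}$. The decoder receives the bit if $T_i=w$, and otherwise declares an erasure. An *uncoded use* carries one erasable bit in a shared, independent, uniform mode.

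*1) The case $\mu\le0$.* All message bits are sent noiselessly. The nodes choose two disjoint sets of $|\mu|$ erasable bits uniformly at random. The first set is sent over the remaining $\mathsf b$-letters, and the second is erased. The other $K-2|\mu|=N$ erasable bits are sent uncoded. Then $Z-|\mu|\sim\mathrm{Bin}_N$.

*2) The case $\mu>0$.* The noiseless bits carry all but $m_+$ message bits. These $m_+$ bits are sent with a binary linear code over $2(\mu+b)$ switch uses in mode $0$. A uniformly chosen set of $2b$ erasable bits is erased. The others are sent uncoded over the remaining $N-2\mu-2b=K-2b$ uses. Then $Z\sim\mathrm{Bin}_{K-2b}$.

If at least $m+\log n$ code symbols are received, a random generator matrix fails to determine the message with probability at most $1/n$. By Hoeffding's inequality, some fixed matrix therefore has error probability at most
$$\exp\big(-(b+\ell-\log n)^2/(\mu+b)\big)+1/n.\tag{3}$$

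*3) The induced distribution.* Replace the decoded message by the true one. This changes the law by at most twice (3) in the second case, and not at all in the first.

Because of the pads, $(U^n,X^n,Y^n)$ has the target law and is independent of the modes and the chosen sets. Given this triple, the reception events of the uncoded uses are independent and have probability $1/2$. Hence the revealed set is independent of the triple and uniform given its size, as it is under the target. The remaining distance is thus the distance between the two laws of $Z$, which Lemma 1 bounds as claimed.

*4) Common randomness.* The pads and modes take at most $2N+n_{\mathsf b}=\frac52n+o(n)$ bits, and the sets take $o(n)$ bits. Since $R_0>5/2$, reducing $C$ modulo the number of possibilities generates them with exponentially small $L^1$ error. ∎

### C. Complementary switch patterns

We now begin the proof of Proposition 2. We may assume
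$$\delta\le n^{-1/4}\ln n,\qquad \ell\le n^{1/4}\ln n,$$
since otherwise the claim is immediate. In particular $N,K\sim n$. Every code is a mixture of finitely many deterministic codes. We let $C$ index this mixture, so both maps are deterministic given $C$.

Let $\mathcal G$ be the event that the outcome lies in the support of the target and $|Z-K/2|\le\sqrt{n\ln n}$. On $\mathcal G$, the labels, the message and all revealed bits are correct, and $A_{i0}A_{i1}=D_i$ for all $i$. By Hoeffding's inequality under the target,
$$\mathbb P(\mathcal G^{\mathrm c})\le\delta+2/n=\tilde O(n^{-1/4}).\tag{4}$$

The switch pattern $T\in\{0,1\}^N$ is uniform and independent of $(C,U^n)$. Both $1_{\mathcal G}$ and $Z1_{\mathcal G}$ are functions of $(C,U^n,T)$. A prime on a random quantity denotes its value when $T$ is replaced by its complement.

Given $(C,T)$ and correct labels, the decoder reads a word $y\in\{\pm1\}^{n_{\mathsf b}+\ell+N}$. Write $y\vdash M$ if it then outputs the correct labels and the message $M$. Write $y\vdash(M,E)$ if, in addition, the $z(y)$ bits it reveals agree with $E$. Let $\mathbf y$ be the word actually received.

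**Lemma 3 (Two views).** Let $q(y)\ge0$ be weights depending on $(C,M,T)$, with $\mathbb E\sum_{y\vdash M}q(y)\le1$. Then
$$\mathbb E\Big[1_{\mathcal G\cap\mathcal G'}\sqrt{2^{N+Z+Z'}\,q(\mathbf y)\,q'(\mathbf y')}\Big]\le1 .$$

*Proof.* Put $\Pi=\sum_{y\vdash(M,E)}2^{z(y)}q(y)$. Averaging over $E$ gives $\mathbb E\Pi\le1$.

Fix $(C,M,E,T)$. On $\mathcal G\cap\mathcal G'$, the pair $(\mathbf y,\mathbf y')$ contains both bits of every switch input, so it determines $D$. Each value of $D$ has probability $2^{-N}$. Hence the conditional mean of $1_{\mathcal G\cap\mathcal G'}2^{N+Z+Z'}q(\mathbf y)q'(\mathbf y')$ is at most $\Pi\Pi'$. By Jensen's inequality and Cauchy–Schwarz, the quantity in the lemma is at most $\mathbb E\sqrt{\Pi\Pi'}\le1$. ∎

Since $M$ is uniform on $2^{n_{\mathsf a}}$ values,
$$\mathbb E\,\#\{y:y\vdash M\}\le2^{N-m}.\tag{5}$$
We may therefore take $q=2^{m-N}$. With $\Delta=Z+Z'-N+2m$, this gives
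$$\mathbb E\big[1_{\mathcal G\cap\mathcal G'}2^{\Delta/2}\big]\le1.\tag{6}$$
Our aim is to show that $\Delta$ is in fact usually below $-(1-o(1))\sqrt{m\ln n}$.

Let $\mathcal I$ be the event $\mathbb P(\mathcal G\mid C,U^n)<1/2$. By (4), $\mathbb P(\mathcal I)=\tilde O(n^{-1/4})$. Outside $\mathcal I$, let $A$ be the vector of switch inputs, and let $B$ be the vector of noiseless bits, including the link. On $\mathcal I$, *define* $B=(1,\dots,1)$ and $A_i=(1,D_i)$.

Then $(A,B)$ is a function of $(C,U^n)$, and $A_{i0}A_{i1}=D_i$ always holds. From now on $J_i=(T_i,A_{i,T_i})$ refers to this $A$, while $\mathcal G$ and $Z$ still refer to the original code. Set
$$\Omega=(C,M,E),\qquad\Theta=(C,M,E,B),\qquad\Lambda=(C,M,B),$$
and define the log-likelihood
$$F=\ln\big(4^N P_{BJ|CM}(B,J\mid C,M)\big).$$

Let $q$ be the conditional law of $(B,(A_{i,T_i})_i)$ given $(C,M,T)$. Outside $\mathcal I$ we have $q(\mathbf y)=2^{-N}e^F$, so Lemma 3 yields
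$$\mathbb E\big[1_{(\mathcal G\cap\mathcal G')\setminus\mathcal I}\;2^{\Delta/2-m}\,e^{(F+F')/2}\big]\le1.\tag{7}$$
Also, (5) gives $\mathbb E[1_{\mathcal G\setminus\mathcal I}\,e^{-F}]\le2^{-m}$. Hence
$$\mathbb P\{F\le m\ln2-\sqrt m\}=\tilde O(n^{-1/4}).\tag{8}$$

### D. Structure of good codes

The next bound must have an error much smaller than $m$. Fano's inequality would lose about $n\delta$, which is too much, so we move each failing switch pattern to a nearby successful one.

**Lemma 4 (Output entropy).** $H(B,J\mid\Omega)\le\frac32N+d$ for some $d\ge1$ with $d=\tilde O(n^{1/4})$.

*Proof.* Outside $\mathcal I$, let $T^*$ be a pattern closest to $T$ for which $\mathcal G$ holds, and let $Z^*$ be the resulting value of $Z$. On $\mathcal I$, let $T^*=T$. Put $J_i^*=(T_i^*,A_{i,T_i^*})$. By Lemma 2,
$$\mathbb E\,d_H(T,T^*)\le\mathbb P(\mathcal G^{\mathrm c})\sqrt{N\ln N}+2=\tilde O(n^{1/4}).$$
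Listing the changed coordinates and their values shows that $H(J\mid J^*)=\tilde O(n^{1/4})$.

Given $\Omega$, consider two weight functions on pairs $(t,y)$. The first is
$$q_1(t,y)=2^{z(y)+m-2N}\,1\{y\vdash(M,E)\},$$
where the decoder is run with pattern $t$. By (5) and averaging over $E$, its total mass has mean at most 1. The second, $q_2$, is the law of the pattern and received word for the input $B=(1,\dots,1)$, $A_i=(1,D_i)$ with uniform $D$. Jensen's inequality gives
$$H(B,J^*\mid\Omega)\le1+\mathbb E[-\log(q_1+q_2)],$$
with the weights evaluated at $(B,J^*)$.

On $\mathcal I$, we have $-\log q_2=N+\sum_iT_i$, which has conditional mean $\frac32N$. Outside $\mathcal I$, (2) gives
$$-\log q_1=\tfrac32N+\ell+(K/2-Z^*).$$
The variables $(K/2-Z^*)1_{\mathcal I^{\mathrm c}}$ and $(K/2-Z)1_{\mathcal G}$ are bounded in absolute value by $\sqrt{n\ln n}$, and they agree on $\mathcal G\setminus\mathcal I$. The second has mean zero under the target, so its mean under the code is at most $\delta\sqrt{n\ln n}$. The mean of the first is therefore at most $\tilde O(n^{1/4})$. Adding $H(J\mid J^*)$ completes the proof. ∎

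Let $\mathcal H_i=(\Theta,J^{i-1})$ and $\nu_{is}=\mathbb E[A_{is}\mid\mathcal H_i]$. Define the *mode* $w_i$ as an index $s$ that maximizes $|\nu_{is}|$, and let $\hat A_i\in\{\pm1\}$ be the sign of $\nu_{i,w_i}$. Both are functions of $\mathcal H_i$. Finally, set
$$\gamma_{is}=\mathbb E[A_{is}\mid\Theta,J_{\sim i},A_{i\bar s}],\qquad\gamma_i=\gamma_{i,\bar w_i}.$$

**Lemma 5 (Modes).**
$$\sum_{i=1}^N\mathbb E\big[\gamma_i^2+\nu_{i,\bar w_i}^2+1\{A_{i,w_i}\ne\hat A_i\}\big]=O(d).$$

*Proof.* Put
$$h=H(J\mid\Theta)-N=\tfrac12\sum_{i,s}H(A_{is}\mid\mathcal H_i).$$
Lemma 4 says that $h+H(B\mid\Omega)\le N/2+d$. Since $H(D\mid\Theta)\ge N-H(B\mid\Omega)$, we get
$$h\le N/2+d,\qquad H(D\mid\Theta)-h\ge N/2-d.\tag{9}$$

Let $\mathcal W_i=(\mathcal H_i,D_{i+1},\dots,D_N)$. Telescoping, and then using $D_i=A_{i0}A_{i1}$, gives
$$H(D\mid\Theta)-h=\sum_i\Big(H(D_i\mid\mathcal W_i)-\tfrac12\sum_sH(A_{is}\mid\mathcal W_i)\Big)\le\tfrac12\sum_iH(D_i\mid\mathcal H_i).$$
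By (9) and Pinsker's inequality,
$$\sum_i\mathbb E\big(\mathbb E[D_i\mid\mathcal H_i]\big)^2=O(d).\tag{10}$$

Next, $D$ is a function of $A$, and $T$ is independent of $(\Theta,A)$. Therefore
$$H(D\mid\Theta)-h\le H(A\mid\Theta)-h=H(A\mid\Theta,J)\le\tfrac12\sum_{i,s}H(A_{is}\mid\Theta,J_{\sim i},A_{i\bar s}).$$
With (9), this gives $\sum_{i,s}I(A_{is};J_{\sim i},A_{i\bar s}\mid\mathcal H_i)\le4d$. By Pinsker's inequality,
$$\sum_{i,s}\mathbb E(\gamma_{is}-\nu_{is})^2=O(d).\tag{11}$$

Write $x_i=\nu_{i,w_i}^2$ and $y_i=\nu_{i,\bar w_i}^2$. The identity
$$\mathbb E[D_i\mid\mathcal H_i]-\nu_{i0}\nu_{i1}=\mathbb E[A_{i1}(\gamma_{i0}-\nu_{i0})\mid\mathcal H_i],$$
together with (10) and (11), shows that $\sum_i\mathbb E[x_iy_i]=O(d)$. The first part of Lemma 2 and the bound on $h$ show that $\sum_i\mathbb E[1-x_i-y_i]\le2d$.

For $0\le y\le x\le1$ we have $4(1-x)y\le(1-x+y)^2\le1-x+y$. This rearranges to
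$$1-x+y\le2(1-x-y+2xy).$$
Thus $\sum_i\mathbb E[(1-x_i)+y_i]=O(d)$. The lemma follows from (11) and the bound $\mathbb P\{A_{i,w_i}\ne\hat A_i\mid\mathcal H_i\}\le1-x_i$. ∎

### E. Anti-concentration of the log-likelihood

By (8), $F$ is rarely much smaller than $m\ln2$. We show that it must then usually be considerably larger.

**Lemma 6 (Margin).** For every fixed $\kappa<1$,
$$\mathbb P\Big\{F\le\Big(m+\frac\kappa2\sqrt{m\ln n}\Big)\ln2\Big\}=o(1).$$

*Proof.* Fix $\eta\in(0,1/10)$. In this proof, the constants in $O(\cdot)$ may depend on $\eta$. Set
$$\theta=\frac{\ln n}{\sqrt m},\qquad v=2(1-\eta)\,m\ln^22,\qquad\tau_0=m\ln2-2\sqrt m .$$
For $\tau\ge\tau_0$, define
$$\Psi(z)=\frac1{1+e^{-\theta(z-\tau)}},\qquad\psi=\frac{d\Psi}{dz},\qquad p(\tau)=\mathbb E[1-\Psi(F)].$$
The derivative of $p$ is $\dot p=\mathbb E\psi(F)$. Moreover, $\psi(z)\le\theta\min(1,e^{\theta(z-\tau)})$, and $\ln\psi$ is $\theta$-Lipschitz. We derive a differential inequality for $p$ by bounding the correlation of $\Psi(F)$ with a martingale from both sides.

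*1) The martingale.* Let $\mathcal F_i=(\Lambda,J^{i-1})$, and write
$$\alpha_{is}=\mathbb E[A_{is}\mid\mathcal F_i]=\sigma_{is}r_{is},\qquad\sigma_{is}\in\{\pm1\},\quad r_{is}\in[0,1].$$
By the chain rule,
$$F=\ln P_{B|CM}(B\mid C,M)+\sum_i\ln(1+\alpha_{i,T_i}A_{i,T_i}).\tag{12}$$
Recursively, call $i$ *active* if $\sum_{j<i}v_j<v$, and put
$$\rho_{is}=1\{i\text{ active}\}\ln(1+r_{is}),\qquad v_i=\sum_s\frac{1+r_{is}}2\rho_{is}^2 .$$
These are functions of $\mathcal F_i$. They satisfy $\sum_iv_i\le v+1$ and $\sum_s\rho_{is}^2\le2v_i$. Define
$$u_{is}=\tfrac12\big(\sigma_{is}A_{is}+1\{w_i=s\}\big),\qquad a_i=\rho_{i0}u_{i0}-\rho_{i1}u_{i1},\qquad\Xi=\sum_i(-1)^{T_i}a_i .$$
Each $a_i$ is a function of $(\Theta,A,T^{i-1})$, so $\Xi$ is a sum of martingale differences.

*2) The stopping level is reached.* For $r\in[0,1]$,
$$\tfrac{1+r}2\ln^2(1+r)\ge r^2\ln^22 .$$
Indeed, with $1+r=e^x$, the ratio $\sqrt{1+r}\,\ln(1+r)/r=x/(2\sinh(x/2))$ is decreasing in $x$.

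Hence, by Lemma 2, an active summand of (12) has conditional mean at most
$$\tfrac{\ln2}2\sum_sr_{is}^2\le\frac{v_i}{2\ln2}.$$
Its conditional second moment is $O(v_i)$, because $(1+z)\ln^2(1+z)\le cz^2$ on $(-1,1]$.

If $\sum_iv_i<v$, all indices are active. Then $F$ is at most $(1-\eta)m\ln2$ plus the sum of the centered active summands, and that sum has second moment $O(m)$. By Chebyshev's inequality, the event that $\sum_iv_i<v$ and $F>\tau-\eta m/4$ has probability $O(1/m)$. The bound on $\psi$ now gives
$$\mathbb E\Big[\psi(F)\sum_iv_i\Big]\ge v\dot p-O(\theta).\tag{13}$$

*3) Lower bound on the correlation.* Fix $i$, and drop this index where there is no ambiguity. Let $\mathbb E_i$ denote expectation given $(\Lambda,J_{\sim i})$. Put $\beta_s=\mathbb E_iA_s$ and $\bar\gamma_i=(\mathbb E_i\gamma_i^2)^{1/2}$. Applying the chain rule with coordinate $i$ last gives
$$F=F_i+\ln(1+\beta_{T_i}A_{T_i}),$$
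where $F_i$ is a function of $(\Lambda,J_{\sim i})$. Define
$$\psi_i=\psi(F_i),\qquad g(z)=\frac{\Psi(F_i+\ln(1+z))-\Psi(F_i)}{\psi_i},\qquad g_s=g(\beta_sA_s).$$
Here $\beta_sA_s>-1$ almost surely. Averaging over $T_i$ yields
$$2\,\mathbb E\big[(-1)^{T_i}a_i\Psi(F)\big]=\mathbb E\Big[\psi_i\sum_s\rho_s\,\mathbb E_i[u_s(g_s-g_{\bar s})]\Big].\tag{14}$$

Take $n$ large enough that $\theta\le1/4$, and write $\lambda=\ln(1+z)$. The ratio $\psi(F_i+\lambda)/\psi_i$ lies between $e^{-\theta|\lambda|}$ and $e^{\theta|\lambda|}$. It follows that
$$g(z)\le z,\qquad|g(z)|\le|\lambda|e^{\theta|\lambda|},\qquad|g(z)-\lambda|\le\theta\lambda^2e^{\theta|\lambda|}.$$
On $(-1,1]$ we also have $(1+z)(|\lambda|+\lambda^2)e^{|\lambda|/2}\le c|z|$. Since $A_s=\pm1$ with conditional probabilities $(1\pm\beta_s)/2$, we obtain
$$
\begin{gathered}
\mathbb E_ig_s^2\le c,\qquad(1+z)g(z)\ge(1+z)\ln(1+z)-c\theta|z|,\\
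\mathbb E_i\big|\psi(F_i+\ln(1+\beta_sA_s))-\psi_i\big|\le c\theta|\beta_s|\psi_i .
\end{gathered}\tag{15}
$$

By the definition of $u_s$,
$$
\begin{aligned}
u_s(g_s-g_{\bar s})={}&1\{A_s=\sigma_s\}g_s-\tfrac12\,1\{w=\bar s\}g_s\\
&-1\{w=s,\,A_s=\sigma_s\}g_{\bar s}-\tfrac12\,1\{w=\bar s\}\sigma_sA_sg_{\bar s}.
\end{aligned}
$$
In the second and third terms, use $g_{\bar w}\le\beta_{\bar w}A_{\bar w}$. Each of the last three terms is then bounded below by $A_{\bar w}$ times a function of $(\Theta,J_{\sim i},A_w)$ whose second moment under $\mathbb E_i$ is at most $c$. Under the expectation we may replace $A_{\bar w}$ by $\gamma_i$. With $x=\sigma_s\beta_s$ and $0\ln0=0$, Cauchy–Schwarz and (15) give
$$\mathbb E_i[u_s(g_s-g_{\bar s})]\ge\tfrac{1+x}2\ln(1+x)-c\theta|x|-c\bar\gamma_i .$$

Suppose that $i$ is active. The function $(1+x)\ln(1+x)$ has second derivative at least $1/2$ on $(-1,1]$, so
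$$\tfrac{1+x}2\ln(1+x)\ge\tfrac{1+r_s}2\rho_s+(1+\rho_s)\tfrac{x-r_s}2+\tfrac18(x-r_s)^2 .$$
To handle the linear term, put $\xi_{is}=1\{T_i=s\}(\sigma_{is}A_{is}-r_{is})$. Then $\mathbb E_i\xi_s=(x-r_s)/2$, and (15) gives
$$\Big|\mathbb E_i[\psi(F)\xi_s]-\psi_i\tfrac{x-r_s}2\Big|\le c\theta|x|\psi_i .$$
The quadratic term absorbs the errors in $|x|$, since $\frac18(x-r_s)^2-c\theta|x|\ge-c\theta r_s-2c^2\theta^2$. Therefore
$$\psi_i\,\mathbb E_i[u_s(g_s-g_{\bar s})]\ge\psi_i\Big(\tfrac{1+r_s}2\rho_s-c(\theta r_s+\theta^2+\bar\gamma_i)\Big)+(1+\rho_s)\,\mathbb E_i[\psi(F)\xi_s].$$

Multiply by $\rho_s$, which makes the inequality valid for inactive $i$ too. Since $\rho_sr_s\le\rho_s^2/\ln2$, the arithmetic–geometric mean inequality gives, for large $n$,
$$c\sum_s\rho_s(\theta r_s+\theta^2+\bar\gamma_i)\le\eta v_i+O(\theta^4+\bar\gamma_i^2).$$
Now sum (14) over $i$. Use Lemma 5, the bound $\psi_i\le\theta$, and the bound $\psi_i\ge(1-c\theta)\mathbb E_i\psi(F)$ from (15). We get
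$$2\,\mathbb E[\Xi\Psi(F)]\ge(1-2\eta)\,\mathbb E\Big[\psi(F)\sum_iv_i\Big]+\mathbb E[\psi(F)\Upsilon]-O\big(\theta(N\theta^4+d)\big),$$
where $\Upsilon=\sum_{i,s}\rho_{is}(1+\rho_{is})\xi_{is}$.

Each $\xi_{is}$ is a function of $\mathcal F_{i+1}$ with zero mean given $\mathcal F_i$. Hence $\mathbb E\Upsilon^2=O(m)$ and $|\mathbb E[\psi(F)\Upsilon]|=O(\theta\sqrt m)$. Since $\theta=\tilde O(n^{-1/4})$ and $d=\tilde O(n^{1/4})$, (13) gives
$$2\,\mathbb E[\Xi\Psi(F)]\ge(1-2\eta)\,v\dot p-\tilde O(1).\tag{16}$$

*4) The quadratic variation.* Let $\Sigma=\sum_ia_i^2$. We claim that
$$\mathbb E\big[(\Sigma-v-1)_+^2\big]=O(md).\tag{17}$$
Since $u_w=1\{A_w=\sigma_w\}$ and $u_{\bar w}=\frac12\sigma_{\bar w}A_{\bar w}$,
$$a_i^2=\rho_w^2u_w+\tfrac14\rho_{\bar w}^2-\rho_0\rho_1u_w\sigma_{\bar w}A_{\bar w}.$$
Define $\phi_i=\sigma_{\bar w}\big(\frac12\rho_{\bar w}^2+\rho_0\rho_11\{\hat A_i=\sigma_w\}\big)$, which is a function of $\mathcal H_i$. Then
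$$
\begin{aligned}
a_i^2-v_i\le{}&\tfrac12\sum_s\rho_s^2\sigma_s(A_s-\alpha_s)-\phi_i(A_{\bar w}-\nu_{\bar w})\\
&-\phi_i\nu_{\bar w}+\rho_0\rho_11\{A_w\ne\hat A_i\}.
\end{aligned}\tag{18}
$$
The squares of the coefficients $\rho_{is}^2$, $\phi_i$ and $\rho_{i0}\rho_{i1}$ always sum to $O(m)$. By Cauchy–Schwarz and Lemma 5, the second line of (18), summed over $i$, has second moment $O(md)$.

In the first line, fix $s$ and split each term involving $A_{is}$ according to
$$1=2\cdot1\{T_i=s\}+\big(1-2\cdot1\{T_i=s\}\big).$$
The first parts are martingale differences. The filtration is $(\mathcal F_i)$ for the terms centered at $\alpha_{is}$, and $(\mathcal H_i)$ for those centered at $\nu_{is}$. The second parts are martingale differences for $(\Theta,A,T^{i-1})$. So the first line, summed over $i$, has second moment $O(m)$. This proves (17).

*5) Upper bound on the correlation.* For $t>0$, the bound $\cosh z\le e^{z^2/2}$ gives $\mathbb E\exp(-t\Xi-t^2\Sigma/2)\le1$. Put $\zeta=1-\Psi(F)$, so that $0\le\zeta\le1$ and $\mathbb E\zeta=p$. Jensen's inequality for the measure with density $\zeta/p$ gives
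$$\mathbb E\big[\zeta(-t\Xi-t^2\Sigma/2)\big]\le p\ln(1/p).$$
Using $\mathbb E\Xi=0$ and optimizing over $t$, we find
$$\mathbb E[\Xi\Psi(F)]\le\sqrt{2p\ln(1/p)\,\mathbb E[\zeta\Sigma]}.\tag{19}$$
By (17) and Cauchy–Schwarz, $\mathbb E[\zeta\Sigma]\le p(v+1)+O(\sqrt{pmd})$.

*6) Integration.* Suppose that $n^{-1/4+\eta}\le p\le n^{-\eta}$. Then $d/(mp)\to0$, so $\mathbb E[\zeta\Sigma]\le(1+o(1))pv$. Also, $p\sqrt v$ exceeds every fixed power of $\ln n$, so it absorbs the error in (16). Combining (16) and (19),
$$-\frac{d}{d\tau}\sqrt{2\ln(1/p)}=\frac{\dot p}{p\sqrt{2\ln(1/p)}}\le\frac{2+o(1)}{(1-2\eta)\sqrt v}.$$

By (8), $p(\tau_0)\le\tilde O(n^{-1/4})+e^{-\theta\sqrt m}<n^{-1/4+\eta}$ for large $n$. The function $p$ is continuous and increases to 1. Let $\tau_1$ satisfy $p(\tau_1)=n^{-\eta}$. Integrating over the stated range of $p$ gives
$$\tau_1\ge\tau_0+(1-2\eta-o(1))\frac{\sqrt v}2\Big(\sqrt{\tfrac12-2\eta}-\sqrt{2\eta}\Big)\sqrt{\ln n}.$$
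For small enough $\eta$ and large $n$, the right-hand side exceeds $(m+\frac\kappa2\sqrt{m\ln n})\ln2$. Finally, $\mathbb P\{F\le\tau_1\}\le2p(\tau_1)=2n^{-\eta}$. ∎

### F. Analysis of the $L^1$ distance

*1) Proof of Proposition 2.* Fix $0<\kappa<\kappa_1<1$, and put
$$b=\tfrac\kappa2\sqrt{m\ln n},\qquad b_1=\tfrac{\kappa_1}2\sqrt{m\ln n}.$$
The variables $F$ and $F'$ have the same law. By Lemma 6, both exceed $(m+b_1)\ln2$ with probability $1-o(1)$. Markov's inequality in (7) then gives
$$\mathbb P\big(\mathcal G\cap\mathcal G'\cap\{\Delta>-2b\}\big)\le o(1)+2^{b-b_1}=o(1).$$
By (6), $\mathbb E[1_{\mathcal G\cap\mathcal G'}\Delta_+]=O(1)$. Together these imply
$$\mathbb E\big[1_{\mathcal G\cap\mathcal G'}(\Delta+2b)_+\big]=o(b).\tag{20}$$

Let $j=b-\ell$. It suffices to prove $\delta\ge2j\sqrt{2/(\pi n)}-o(b/\sqrt n)$ and then let $\kappa\uparrow1$. We may assume $j>0$.

Fix $\eta>0$, and let $\chi(z)$ be $(z-K/2)/(\eta\sqrt n)$ clipped to $[-1,1]$. This function is nondecreasing, Lipschitz and odd about $K/2$, so
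$$\chi(z)+\chi(z')\le\frac{(z+z'-K)_+}{\eta\sqrt n}.$$
Define a test $\varphi$ equal to $\chi(Z+j)$ on $\mathcal G$ and to $-1$ elsewhere. Outside $\mathcal G\cap\mathcal G'$ we have $\varphi+\varphi'\le0$. By (2), $Z+Z'+2j-K=\Delta+2b$. Thus (20) shows that, under the code,
$$\mathbb E\varphi=\tfrac12\mathbb E[\varphi+\varphi']\le o(b/\sqrt n).$$

Under the target, $\chi(Z)$ has mean zero. Since $j=o(\sqrt n)$ and $K\sim n$, the central limit theorem gives
$$
\begin{aligned}
\mathbb E_{\bar P}\varphi&\ge\frac j{\eta\sqrt n}\,\bar P\{|Z-K/2|\le\eta\sqrt n-j\}-\frac4n\\
&=\frac j{\sqrt n}\Big(\frac{1-2Q(2\eta)}\eta+o(1)\Big)-\frac4n .
\end{aligned}
$$
As $|\varphi|\le1$, we have $\delta\ge\mathbb E_{\bar P}\varphi-\mathbb E\varphi$. The claim follows because $(1-2Q(2\eta))/\eta\to2\sqrt{2/\pi}$ as $\eta\downarrow0$. ∎

*2) Proof of Theorem 1.* The imbalance $\mu$ is a sum of $n$ independent uniform signs, so
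$$\mathbb E|\mu|\le\sqrt n,\qquad\mathbb P\{|\mu|>\sqrt{n\ln n}\}\le2/\sqrt n.\tag{21}$$
For $\mu>0$, use Proposition 1 with $\ell=0$ and $b=\lceil\frac12\sqrt{\mu\ln n}+3\ln n\rceil$. Then
$$(b-\log n)^2\ge\big(\tfrac12\sqrt{\mu\ln n}+\tfrac32\ln n\big)^2\ge\tfrac14(\mu+b)\ln n,$$
so decoding errors contribute $O(n^{-1/4})$. Averaging over the labels with (21),
$$\varepsilon^*(n,R_0,0)\le(1+o(1))\sqrt{\frac{2\ln n}{\pi n}}\;\mathbb E\sqrt{\mu_+}+O(n^{-1/4}).$$
In the other direction, Proposition 2 gives
$$\varepsilon^*(n,\infty,0)\ge(1-o(1))\sqrt{\frac{2\ln n}{\pi n}}\;\mathbb E\Big[\sqrt{\mu_+}\;1\Big\{\tfrac{\sqrt n}{\ln n}\le\mu\le\sqrt n\ln n\Big\}\Big].$$
By the central limit theorem and uniform integrability, both expectations divided by $n^{1/4}$ converge to
$$\int_0^\infty\sqrt x\,\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx=\frac{2^{-1/4}\,\Gamma(3/4)}{\sqrt{2\pi}} .$$
Multiplying by $\sqrt{2/\pi}$ and using $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$ gives the stated constant. ∎

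*3) Proof of Theorem 2.* If $\ell\ge\ell_n$, use Proposition 1 with $b=0$. For $0<\mu\le\sqrt{n\ln n}$ we have $(\ell-\log n)^2/\mu\ge\ln n-o(1)$, so $\delta=O(1/n)$. By (21), all other values of $\mu$ contribute $O(n^{-1/2})$.

If $\ell\le\ell_n/3$, consider the event $\frac12\sqrt{n\ln n}\le\mu\le\sqrt{n\ln n}$. By Stirling's formula, it has probability $n^{-1/8+o(1)}$. On this event $\sqrt{m\ln n}\ge(1-o(1))\ell_n/\sqrt2$. Since $1/\sqrt2>2/3$, Proposition 2 gives $\delta\ge c\,\ell_n/\sqrt n$ with $c>0$. Averaging over the labels proves the claim. ∎

**Remark 2 (Trade-off between distance and slack).** Suppose that $\mu$ is positive and of order $\sqrt n$, and that $\ell\le\frac12\sqrt{\mu\ln n}$. Reducing the value of $b$ used for Theorem 1 by $\ell$ makes Propositions 1 and 2 agree up to $o(n^{-1/4}\sqrt{\ln n})$. To this accuracy, the message needs a margin of $\frac12\sqrt{\mu\ln n}$ bits, and each bit of it not supplied by the link costs $2\sqrt{2/(\pi n)}$ in distance. These results concern one target. We do not know whether another achievable finite-alphabet target converges more slowly.
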